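# A Sharp Limit on Small Second-Order Cone Relaxations of Robust Convex Quadratic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a homogeneous convex quadratic constraint whose matrix ranges over an ellipsoid of positive semidefinite matrices. Its robust counterpart has an exact semidefinite formulation of polynomial size, and ignoring the uncertainty underestimates the constraint function by a factor of at most two. We prove that, in the worst case, small second-order cone programs cannot improve on this factor asymptotically. For arbitrarily large $N$, there is such a constraint in $N$ variables for which every second-order cone relaxation of the feasible set of size at most $\exp(N^{1/71})$ loses a factor $2-O(N^{-1/71})$. The same bound holds for formulations with that many arbitrary convex constraints, each involving at most $N^{1/71}$ affine forms, and it also holds under box uncertainty. Within these size limits, we deduce the optimal worst-case ratio of stable relaxations and a polynomial lower bound on the tightness factor of safe approximations.

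**Keywords** Robust optimization · convex quadratic constraint · stable relaxation · second-order cone programming · extended formulation

**Mathematics Subject Classification** 90C17 · 90C20 · 90C22 · 52A27

## 1 Introduction

A robust counterpart is usually solved by rewriting it as a conic program [4], and the cost of solving it depends heavily on the cone. For SOS-convex polynomial constraints with affinely parameterized data, exact semidefinite programming (SDP) relaxations were obtained in [16]. Chuong and Vicente-Pérez [9] characterized when such relaxations are *stably* exact under spectrahedral uncertainty, that is, exact for all objectives at once. Their results cover, in particular, robust convex quadratic constraints with ellipsoidal uncertainty.

Since large matrix inequalities are expensive, much work has gone into replacing them by second-order cone programming (SOCP) constraints [1]. Exact SOCP relaxations of robust problems are known for restricted uncertainty sets [13], under diagonal dominance assumptions [23], and for *separable* convex quadratic constraints with ellipsoidal uncertainty [9, Theorem 3.1]. This raises the question of how much of the SOCP theory survives without special structure. Even an approximate answer would be useful. A convex quadratic constraint without uncertainty has linear programming approximations whose size is logarithmic in the inverse accuracy [5].

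To make the question precise, let $A(v):=\sum_i v_iA_i$, assume that $A_0+A(v)\succeq0$ whenever $\|v\|\le1$, and put
$$G_r(x):=\max_{\|v\|\le r}x^\top(A_0+A(v))x,\qquad 0<r\le 1 .$$
The symmetry of the ball gives
$$x^\top A_0x\le G_r(x)\le(1+r)\,x^\top A_0x. \tag{1}$$
Thus the *nominal* constraint $x^\top A_0x\le1$, which ignores the uncertainty, is an SOCP relaxation of $G_r(x)\le1$ that loses a factor of at most $1+r\le2$. Can an SOCP of polynomial size guarantee a smaller constant?

The known limitations of conic formulations do not settle this. The obstructions in [2, 10] concern exact representations. The bounds in [6, 11, 20] show that the semidefinite cone and certain spectrahedra are hard to approximate by linear programs or by small blocks, but the set $\{G_1\le 1\}$ is already within a factor $\sqrt2$ of an ellipsoid. The bounds in [7, 18], and their recent exponential versions [17, 24], address combinatorial problems.

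We show that the answer is negative. Call a formulation in dimension $N$ *small* if it has at most $\exp(N^{1/71})$ convex constraints, each involving at most $N^{1/71}$ affine forms in the original and auxiliary variables. This includes all SOCPs of that size, programs over exponential and power cones, and SDPs with small blocks. For arbitrarily large $N$, we construct data $A_0,\dots,A_q$, with $q<N$, for which the following statements hold.

(i) For every $r\in(0,1]$, every small relaxation of $\{G_r\le1\}$ contains a point at which $G_r\ge(1+r)(1-O(N^{-1/71}))$. So the factor in (1) is asymptotically optimal.

(ii) No small stable relaxation approximates the optimal value, for all linear objectives, with a ratio better than $\sqrt{1+r}-O(N^{-1/71})$. The nominal relaxation attains $\sqrt{1+r}$.

(iii) For a suitable radius $r$, every small safe approximation has tightness factor $\Omega(N^{1/71})$.

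The same conclusions hold for an instance with box uncertainty. The bounds are unconditional, and the formulations may depend on the data in any way.

As in [7, 18], we use a linear functional that behaves like an expectation on the slack functions of a given formulation. We control derivatives of smoothed slack functions by hypercontractivity, in the manner of the level-$k$ inequalities [19] and of [11, 20]. These estimates lose powers of the logarithm of the size, which exceed the whole gap in (1). The new step is to avoid this loss by deforming the covariance of a Gaussian vector along a nearly harmonic family of matrices. Using Gaussian interpolation (see, e.g., [8]), we show that a smooth upper bound on the probability of a negative slack at most doubles, on average, under this deformation.

The paper is organized as follows. Section 2 constructs the functionals and proves that they are almost positive. Section 3 applies them to robust convex quadratic problems, and Section 4 concludes.

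## 2 Almost Positive Functionals with Dependent Gaussian Means

We begin with notation. For a vector or a tensor, $\|\cdot\|$ is the square root of the sum of the squared entries. For a matrix, $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. The tensor of all partial derivatives of order $j$ of $f$ is $\nabla^jf$. The letter $C$ denotes positive absolute constants, which may change from line to line. Standard facts on nets and concentration of measure can be found in [22].

Throughout, $t$ is an integer larger than a suitable absolute constant, and
$$q:=t^{68},\quad n:=t^2q,\quad N:=q+n,\quad \theta:=1/t,\quad \eta:=e^{-4t},\quad p:=20t^2,\quad D:=50t^3,\quad \lambda:=t^5. \tag{2}$$
In particular, $t\ge N^{1/71}+1$. We write points of $\mathbb R^N$ as $(\alpha,\beta)\in\mathbb R^q\times\mathbb R^n$, and denote by $\Pi$ the orthogonal projection onto the $\beta$-coordinates.

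**A family of almost isometric matrices.** The following lemma supplies the data of our robust problems. Properties (c) and (d) are of the quantum expander type [14].

**Lemma 2.1** *There are an absolute constant $C_0$ and matrices $U_1,\dots,U_q\in\mathbb R^{n\times q}$ such that, with $U(v):=\sum_iv_iU_i$:*

(a) *$t-C_0\le\|U(v)g\|\le t+C_0$ for all unit vectors $v,g\in\mathbb R^q$;*

(b) *$\|\sum_iU_iU_i^\top-qI_n\|_{\rm op}\le t^3\sqrt q$;*

(c) *$\|\sum_iU_i^\top YU_i-(\operatorname{tr}Y)I_q\|_F\le t^3\sqrt q\,\|Y\|_F$ for all $Y\in\mathbb R^{n\times n}$;*

(d) *$\|\sum_iU_iZU_i-Z^\top\|_F\le t^3\sqrt q\,\|Z\|_F$ for all $Z\in\mathbb R^{q\times n}$.*

*Proof* Choose all entries independently with law $\mathcal N(0,1/q)$. For fixed unit vectors $v,g$, the variable $q\|U(v)g\|^2$ is chi-squared with $n$ degrees of freedom. Hence $|\|U(v)g\|^2-t^2|\le Ct$, except with probability $2e^{-10q}$. Take a union bound over $v$ and $g$ in a $\frac14$-net of the sphere with at most $9^q$ points. The form $\|U(v)g\|^2-t^2\|v\|^2\|g\|^2$ is quadratic in each argument, so its largest absolute value on unit vectors is at most four times that on the net. Thus (a) holds with probability tending to one.

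Each of (b)–(d) is a bound on $\|\sum_i(X_i-\mathbb EX_i)\|_{\rm op}$. Here the $X_i$ are independent linear maps between Euclidean spaces of dimension at most $n^2$, with $\|X_i\|_{\rm op}\le\|U_i\|_{\rm op}^2$. Symmetrization and the bound for matrix Rademacher series [21, Theorem 4.1.1] give
$$\mathbb E\Big\|\sum_i(X_i-\mathbb EX_i)\Big\|_{\rm op}\le C\sqrt{\log n}\,\Big(\sum_i\mathbb E\|X_i\|_{\rm op}^2\Big)^{1/2}\le Ct^2\sqrt{q\log t},$$
since $\mathbb E\|U_i\|_{\rm op}^4\le Ct^4$. Markov's inequality completes the proof. □

We fix such matrices and put $\sigma:=t+C_0$.

**Harmonic smoothing.** Let $\mathbb S:=\{(\alpha,\beta)\mid\|\alpha\|^2=q,\ \|\beta\|^2=n\}$, let $\mu$ be its uniform probability measure, and let $\nu$ be the standard Gaussian measure on $\mathbb R^N$. A function is *separately harmonic* if it is harmonic in $\alpha$ and in $\beta$. Let $H_{j,l}$ be the space of separately harmonic polynomials that are homogeneous of degree $j$ in $\alpha$ and $l$ in $\beta$. These spaces are mutually orthogonal for $\nu$ and on every product of spheres centered at the origin, and they span a dense subspace of $L^2(\mu)$ [3, Chapter 5].

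Put $H_d:=\bigoplus_{j+l=d}H_{j,l}$. For $h\in H_d$ and $\ell\ge2$, we have
$$\|h\|_{L^2(\nu)}^2=\|\nabla^dh\|^2/d!,\qquad\text{and}\qquad\|h\|_{L^2(\nu)}^2\le e\,\|h\|_{L^2(\mu)}^2\ \text{ if } d\le D, \tag{3}$$
$$\|h\|_{L^\ell(\mu)}\le\sqrt{d+1}\;\ell^{d/2}\,\|h\|_{L^2(\nu)}, \tag{4}$$
$$\|\nabla h\|_{L^2(\mu)}\le2d\,\|h\|_{L^2(\mu)}. \tag{5}$$

Indeed, a homogeneous harmonic polynomial lies in the $d$-th Gaussian chaos, which gives the identity in (3). In polar coordinates, the ratio of the two squared norms on $H_{j,l}$ is $\prod_{i<j}(1+2i/q)\prod_{i<l}(1+2i/n)\le e^{d^2/q}$, and $D^2\le q$. Polar coordinates and Jensen's inequality also give $\|h\|_{L^\ell(\mu)}\le\|h\|_{L^\ell(\nu)}$ on $H_{j,l}$. Gaussian hypercontractivity [15, Chapter 5] bounds the last norm by $(\ell-1)^{d/2}\|h\|_{L^2(\nu)}$, and summing over the $d+1$ components yields (4). Finally, (5) follows by rescaling the identity $\int\|\nabla h\|^2=j(2j+m-2)\int h^2$, which holds for harmonic forms of degree $j$ on the unit sphere of $\mathbb R^m$.

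For a bounded Borel function $a$ on $\mathbb S$, write $a=\sum_da_d$ with $a_d\in H_d$, and define
$$f_a(x):=\sum_{d\le D}a_d\big((1-2\theta)x\big).$$
To any polynomial $f$ of degree at most $D$ we attach the vector-valued polynomial
$$J[f]:=\big(f+3\eta,\ \eta,\ \lambda^{-1}\nabla f,\ \dots,\ \lambda^{-D}\nabla^Df\big),$$
which never vanishes. For a nonzero vector $y$ in its target space, with first coordinate $y_0$, set
$$\Psi(y):=\exp(-p\,y_0/\|y\|).$$
Thus $\Psi(J[f])\ge1$ where $f\le-3\eta$, while $\Psi(J[f])$ is very small where $f+3\eta$ dominates the other coordinates.

**Lemma 2.2** *For every Borel function $a:\mathbb S\to[0,1]$, one has $\int\Psi(J[f_a])\,d\nu\le2e^{-p/2}$.*

*Proof* In the product of the two open balls bounded by the spheres defining $\mathbb S$, the series $u:=\sum_da_d$ converges locally uniformly, with all derivatives, to the iterated Poisson integral of $a$. Hence $u$ is separately harmonic and $0\le u\le1$. Let
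$$\Omega:=\{\|\alpha\|\le(1+\theta)\sqrt q,\ \|\beta\|\le(1+\theta)\sqrt n\},$$
so that $\nu(\Omega)\ge1-2e^{-\theta^2q/2}$. For $x\in\Omega$, put $x':=(1-2\theta)x$, and note that $(1-2\theta)(1+\theta)<1-\theta$.

We first bound the derivatives of $u$ at $x'$. The function $\omega\mapsto u(x'+\theta\omega)$ on $\mathbb S$ has values in $[0,1]$ and mean $u(x')$. Its component in $H_j$ is the Taylor term $h(\omega):=\theta^j\nabla^ju(x')[\omega,\dots,\omega]/j!$. With $\ell:=4t$, Hölder's inequality gives
$$\|h\|_{L^2(\mu)}^2=\int u(x'+\theta\omega)h(\omega)\,d\mu\le u(x')^{1-1/\ell}\|h\|_{L^\ell(\mu)}\le e\,(u(x')+\eta)\,\|h\|_{L^\ell(\mu)},$$
because $\eta^{-1/\ell}=e$. By (3), (4) and $(j+1)!\le(2D)^j$, it follows for $1\le j\le D$ that
$$\|\nabla^ju(x')\|\le e^2\sqrt{(j+1)!}\;\ell^{j/2}\theta^{-j}\,(u(x')+\eta)\le e^2(20t^3)^j\,(u(x')+\eta).$$
Consequently,
$$\sum_{j=1}^D\lambda^{-2j}\|\nabla^ju(x')\|^2\le(u(x')+\eta)^2. \tag{6}$$

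Next, consider the tail $R:=\sum_{d>D}a_d$. For $0\le j\le D<d$, we have
$$\lambda^{-j}(2d)^j(1-\theta)^{d-j}\le(4d/\lambda)^je^{-\theta d}\le e^{4dD/\lambda-\theta d}\le e^{-\theta d/2}.$$
Condition on $\|\alpha\|$ and $\|\beta\|$, and use orthogonality, (5) and $\|a\|_{L^2(\mu)}\le1$. This gives
$$\int_\Omega\sum_{j=0}^D\lambda^{-2j}\|\nabla^jR(x')\|^2\,d\nu(x)\le(D+1)e^{-\theta D}.$$
By Markov's inequality and (2), outside a set of $\nu$-measure at most $e^{-2p}$, we have $x\in\Omega$ and the last integrand is at most $\eta^2$.

At such a point, $f_a(x)=u(x')-R(x')$ satisfies $f_a(x)+3\eta\ge u(x')+2\eta$. Moreover, by (6),
$$\Big(\sum_{j=1}^D\lambda^{-2j}\|\nabla^jf_a(x)\|^2\Big)^{1/2}\le u(x')+2\eta .$$
So the first coordinate of $J[f_a](x)$ is at least $\|J[f_a](x)\|/\sqrt3$, and $\Psi(J[f_a](x))\le e^{-p/2}$. Since $\Psi\le e^p$ everywhere, the result follows. □

**Changing the covariance.** For a symmetric matrix $B$ of order $N$, let $\Delta_B:=\sum_{a,b}B_{ab}\partial_a\partial_b$. Fix a separately harmonic polynomial $f$ of degree at most $D$. For $\Gamma\succeq0$, define its Wick transform [15, Chapter 3] and an associated expectation by
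$$f^\Gamma:=\exp(-\tfrac12\Delta_\Gamma)f,\qquad \Theta(\Gamma):=\mathbb E\,\Psi\big(J[f^\Gamma](w)\big),\quad w\sim\mathcal N(0,\Gamma).$$
The exponential series is finite. The polynomial $f^\Gamma$ is again separately harmonic, and $f^{I}=f$.

**Lemma 2.3** *The function $\Theta$ is continuous on the positive semidefinite cone and smooth in its interior. At every $\Gamma\succ0$, the following statements hold.*

(i) *$|\Theta'[B]|\le Cp^2\lambda^2\|B\|_{\rm op}\,\Theta$ for every symmetric $B$.*

(ii) *Let $B_1,\dots,B_q$ be symmetric and let $\kappa>0$. Suppose that, for all $y\in\mathbb R^q$ and all symmetric $X,Y$,*
$$\Big\|\sum_iy_iB_i\Big\|_{\rm op}^2\le\kappa\|y\|^2, \tag{7}$$
$$\Big|\sum_i\operatorname{tr}(B_iXB_iY)\Big|\le\kappa\big(\|X\|_F+|\operatorname{tr}\Pi X|\big)\big(\|Y\|_F+|\operatorname{tr}\Pi Y|\big). \tag{8}$$
*Then $\sum_i\Theta''[B_i,B_i]\le C\kappa p^4\lambda^4\,\Theta$.*

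*Proof* Write $J:=J[f^\Gamma]$, and let subscripts denote partial derivatives with respect to $w$. Differentiation shifts the components of $J$, so that, pointwise,
$$\sum_a\|J_a\|^2\le\lambda^2\|J\|^2,\qquad\sum_{a,b}\|J_{ab}\|^2\le\lambda^4\|J\|^2,\qquad\Delta_\Pi J=0. \tag{9}$$

The function $\Psi(y)$ is homogeneous of degree zero and depends only on $y_0$ and $\|y\|^2$. By the chain rule, for $j\le4$, the derivative $\Psi^{(j)}(y)$ is a sum of a bounded number of products of linear and bilinear forms. In each of them, the product of the norms of the factors is at most
$$Cp^j\,\Psi(y)/\|y\|^j. \tag{10}$$
Every derivative of $J$ with respect to $(w,\Gamma)$ is bounded by a constant times $\|J\|$. Hence $\Psi(J)$ has bounded derivatives of all orders. This gives the regularity of $\Theta$ and justifies the differentiations below.

Along the line $\Gamma+\tau B$, differentiating a Gaussian expectation amounts to applying $\mathcal L:=\partial_\tau+\frac12\Delta_B$ to the integrand. This operator annihilates $J$ and all the $J_a$. If $\mathcal LY=0$ and $\varphi$ is smooth, then $\mathcal L\varphi(Y)=\frac12\sum_{a,b}B_{ab}\varphi''(Y)[Y_a,Y_b]$. Applying this first to $Y=J$ and then to $Y=(J,\nabla J)$, we obtain
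$$\Theta'[B]=\tfrac12\,\mathbb E\sum_{a,b}B_{ab}\Psi''[J_a,J_b], \tag{11}$$
$$\Theta''[B,B]=\tfrac14\,\mathbb E\sum_{a,b,c,d}B_{ab}B_{cd}\Big(\Psi''''[J_a,J_b,J_c,J_d]+4\Psi'''[J_{ac},J_b,J_d]+2\Psi''[J_{ac},J_{bd}]\Big), \tag{12}$$
where the derivatives of $\Psi$ are evaluated at $J$.

For a bilinear form $M$, the first inequality in (9) implies
$$\big\|(M[J_a,J_b])_{a,b}\big\|_*\le\|M\|_{\rm op}\,\lambda^2\|J\|^2. \tag{13}$$
Together with (10) and (11), this proves (i).

To prove (ii), we bound the integrand of (12), summed over $B=B_i$, at each point. Each product in $\Psi''''$ can be grouped into two bilinear forms. By (10) and (13), the tensor $(\Psi''''[J_a,J_b,J_c,J_d])$ is therefore a linear combination of tensor products of four unit vectors, with coefficients of total absolute value at most $Cp^4\lambda^4\Psi$. For unit vectors $e_1,\dots,e_4$, (7) gives $\sum_i(e_1^\top B_ie_2)^2\le\kappa$, and hence
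$$\Big|\sum_i(e_1^\top B_ie_2)(e_3^\top B_ie_4)\Big|\le\kappa.$$
So the first term of (12) contributes at most $C\kappa p^4\lambda^4\Psi$.

The other two terms add up to $\sum_m\sum_i\operatorname{tr}(B_iX^mB_iY^m)$, where $m$ runs over the coordinates of $J$. Here $X^m$ is the Hessian of the $m$-th coordinate, and $Y^m_{bd}$ is the $m$-th coordinate of
$$4\Psi'''[\,\cdot\,,J_b,J_d]+2\Psi''[\,\cdot\,,J_{bd}].$$
By (9), $\operatorname{tr}\Pi X^m=0$ and $\sum_m\|X^m\|_F^2\le\lambda^4\|J\|^2$. Also by (9), the vector $(\operatorname{tr}\Pi Y^m)_m$ equals $4\sum_b\Psi'''[\,\cdot\,,J_b,J_b]$, with $b$ running over the $\beta$-coordinates. Thus (9) and (10) give
$$\Big(\sum_m\|Y^m\|_F^2\Big)^{1/2}+\Big(\sum_m|\operatorname{tr}\Pi Y^m|^2\Big)^{1/2}\le Cp^3\lambda^2\,\Psi/\|J\|.$$
By (8) and the Cauchy–Schwarz inequality, these two terms contribute at most $C\kappa p^3\lambda^4\Psi$. Taking expectations proves (ii). □

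We now come to the main result of this section. Under $\mu$, the two halves of a point are independent. The functionals below are almost positive on functions of such a point, although the second half of their mean is a linear image of the first.

**Theorem 2.1 (Almost positive functionals)** *Let $v$ be uniform on the unit sphere of $\mathbb R^q$, let $g\in\mathbb R^q$ be an independent standard Gaussian vector, and put $w:=(g,U(v)g)$. There is a linear functional $\mathcal E=\mathcal E_{v,g}$ on the bounded Borel functions of $\omega\in\mathbb S$ such that:*

(i) *$\mathcal E[1]=1$ and, coordinatewise, $\mathcal E[\omega]=(1-2\theta)w$;*

(ii) *$\mathbb E\,|\mathcal E[a]|^2\le e\,(2t^2)^D\|a\|_{L^2(\mu)}^2$ for every fixed $a$;*

(iii) *$\mathbb P\big(\mathcal E[a]\le-3\eta\big)\le4e^{-10t^2}$ for every fixed $a$ with values in $[0,1]$.*

*Proof* For $\|v\|\le1$, define
$$W:=\begin{pmatrix}I_q\\U(v)\end{pmatrix},\qquad\widetilde U_i:=\begin{pmatrix}0\\U_i\end{pmatrix},\qquad\Gamma(v):=WW^\top+(1-\|v\|^2)\Pi .$$
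Then $\|W\|_{\rm op}^2\le2t^2$, $\Gamma(0)=I_N$, and $\Gamma(v)\succ0$ for $\|v\|<1$. For $\|v\|=1$, the matrix $\Gamma(v)$ is the covariance of $w$ given $v$. Set
$$\mathcal E[a]:=f_a^{\Gamma(v)}(w).$$
The Wick transform fixes affine functions, so (i) holds.

Write $f_a=\sum_{d\le D}T_d[x,\dots,x]$ with symmetric tensors $T_d$. The orthogonality relations for Wick polynomials and (3) give
$$\mathbb E_g|\mathcal E[a]|^2=\sum_dd!\,\langle T_d,\Gamma(v)^{\otimes d}T_d\rangle\le(2t^2)^D\|f_a\|_{L^2(\nu)}^2\le e\,(2t^2)^D\|a\|_{L^2(\mu)}^2,$$
which is (ii).

For (iii), take $f=f_a$ in Lemma 2.3 and put $\Phi(v):=\Theta(\Gamma(v))$. We claim that
$$\Delta\Phi\le q\,\Phi\quad\text{in the open unit ball of }\mathbb R^q. \tag{14}$$
We have $B_i:=\partial\Gamma/\partial v_i=B_i'-2v_i\Pi$, where $B_i':=\widetilde U_iW^\top+W\widetilde U_i^\top$. Let us verify (7) and (8) with $\kappa=Ct^5\sqrt q$.

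By Lemma 2.1(a), $\|\sum_iy_iB_i'\|_{\rm op}\le Ct^2\|y\|$, and (7) follows. Taking $y=v$ shows that replacing $B_i$ by $B_i'$ changes the sum in (8) by at most $Ct^2\|X\|_F\|Y\|_F$. For a symmetric $X$, let $\widehat X:=W^\top XW$, let $X^\circ$ consist of the last $n$ columns of $W^\top X$, and let $X_\beta$ be the lower right block of order $n$. Then
$$\operatorname{tr}(B_i'XB_i'Y)=\operatorname{tr}(\widehat XU_i^\top Y_\beta U_i)+\operatorname{tr}(\widehat YU_i^\top X_\beta U_i)+2\operatorname{tr}(U_iX^\circ U_iY^\circ).$$
By Lemma 2.1(c), the sum over $i$ of the first term has absolute value at most
$$|\operatorname{tr}\widehat X|\,|\operatorname{tr}\Pi Y|+t^3\sqrt q\,\|\widehat X\|_F\|Y\|_F\le2t^5\sqrt q\,\|X\|_F\big(|\operatorname{tr}\Pi Y|+\|Y\|_F\big).$$
Here we used $|\operatorname{tr}\widehat X|\le\sqrt q\|\widehat X\|_F$ and $\|\widehat X\|_F\le2t^2\|X\|_F$. The second term is treated in the same way. By Lemma 2.1(d), the third contributes at most $Ct^5\sqrt q\|X\|_F\|Y\|_F$. This proves (8).

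Furthermore, $\Delta\Gamma=2(\sum_i\widetilde U_i\widetilde U_i^\top-q\Pi)$ has operator norm at most $2t^3\sqrt q$, by Lemma 2.1(b). Lemma 2.3 now yields
$$\Delta\Phi=\sum_i\Theta''[B_i,B_i]+\Theta'[\Delta\Gamma]\le Ct^5\sqrt q\,p^4\lambda^4\,\Phi\le Ct^{67}\Phi.$$
This proves (14), because $q=t^{68}$ and $t$ is large.

Let $m(s)$ be the mean of $\Phi$ over the sphere of radius $s$, and let $m^*:=\max_{[0,1]}m$. By the divergence theorem and (14),
$$s^{q-1}m'(s)\le q\int_0^s\tau^{q-1}m(\tau)\,d\tau\le s^qm^*,\qquad 0<s<1.$$
Hence $m^*\le m(0)+m^*/2$. By Lemma 2.2, it follows that $m(1)\le2\Theta(I_N)\le4e^{-p/2}$.

Finally, $m(1)$ is the expectation, over $v$ and $g$, of $\Psi(J[f_a^{\Gamma(v)}](w))$. This variable is positive, and it is at least one when $\mathcal E[a]\le-3\eta$. So (iii) holds. □

*Remark 2.1* Let us explain why $\mathcal E$ is useful. For $a(\alpha,\beta):=\beta^\top U_i\alpha$, the definition gives
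$$\mathcal E[a]=(1-2\theta)^2\big(a(w)-\mathbb E[a(w)\mid v]\big).$$
Thus $\mathcal E$ subtracts from these bilinear forms the correlation that is present at its own mean. In the next section, they are the uncertain part of the constraint.

## 3 Stable SOCP Relaxations for Parametric Robust Convex Quadratic Problems

In this section, we use Theorem 2.1 to determine the worst-case accuracy of small relaxations of a robust convex quadratic constraint.

**Parametric robust convex quadratic problems.** Let $\mathcal V$ be a compact convex set with $\mathcal V=-\mathcal V$. Let $A_0,A_1,\dots$ be symmetric matrices of order $N$ such that $A_0+A(v)\succeq0$ for all $v\in\mathcal V$. For a radius $r\in(0,1]$ and a parameter $c\in\mathbb R^N$, consider
$$\inf_{x\in\mathbb R^N}\{c^\top x\mid x^\top(A_0+A(v))x\le1,\ \forall v\in r\mathcal V\}. \tag{P$_c$}$$
Put $G_r(x):=\max_{v\in r\mathcal V}x^\top(A_0+A(v))x$, and let $F_r:=\{x\mid G_r(x)\le1\}$ be the feasible set. The origin is a Slater point, so the characteristic cone constraint qualification of [9] holds.

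**Definition 3.1** A set $P$ has a *formulation of size $s$ and width $k$* if
$$P=\{\pi z\mid z\in\mathcal A,\ L_jz\in C_j,\ j=1,\dots,s\},$$
where $\mathcal A$ is an affine subspace of a Euclidean space, $\pi$ is linear, each $L_j$ is an affine map into $\mathbb R^k$, and each $C_j\subset\mathbb R^k$ is convex.

Auxiliary variables and linear equations are not counted, and the sets $C_j$ are arbitrary. A second-order cone of dimension $d$ has a formulation of size at most $d$ and width three [5]. Hence an SOCP whose cones have total dimension $s$ has size at most $s$ and width three. Exponential and three-dimensional power cones have width three, and a matrix inequality of order $b$ has width $b(b+1)/2$.

We first record two known relaxations. The second is the primal form of the one in [9, Corollary 2.2].

**Proposition 3.1 (Nominal and semidefinite relaxations)** *The inequalities* (1) *hold. Moreover, if $\mathcal V$ is the unit ball, then*
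$$F_r=\Big\{x\ \Big|\ \exists X:\ \begin{pmatrix}1&x^\top\\x&X\end{pmatrix}\succeq0,\ \ \operatorname{tr}(A_0X)+r\big\|(\operatorname{tr}(A_iX))_{i\ge1}\big\|\le1\Big\}.$$

*Proof* Since $0\in\mathcal V$ and $A_0-A(v)\succeq0$ on $\mathcal V$, we get (1). The last constraint in the display says that $\operatorname{tr}((A_0+A(v))X)\le1$ for all $v\in r\mathcal V$. Together with $X\succeq xx^\top$, it implies $x\in F_r$. For the converse, take $X=xx^\top$. □

**Ellipsoidal uncertainty.** Let $\mathcal V$ be the unit ball of $\mathbb R^q$. With the parameters (2) and the matrices of Lemma 2.1, set
$$A_0:=I_N,\qquad A_i:=\frac1\sigma\begin{pmatrix}0&U_i^\top\\U_i&0\end{pmatrix},\quad i=1,\dots,q. \tag{15}$$
Lemma 2.1(a) gives $\|A(v)\|_{\rm op}\le\|v\|$, so the constraint is convex for every $v\in\mathcal V$.

**Theorem 3.1 (Optimality of the nominal relaxation)** *There is an absolute constant $C_1$ with the following property for all sufficiently large $t$. Let the data be given by* (15)*, and let $P\supset F_1$ have a formulation of size at most $e^t$ and width at most $t$. Then there is $x^*\in P$ such that*
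$$G_r(x^*)\ge(1+r)(1-C_1/t)\quad\text{for all } r\in(0,1]. \tag{16}$$
*Since $F_r\supset F_1$, this applies to every relaxation of $F_r$ of that size and width.*

*Proof* Let $\Lambda(\alpha,\beta):=(\alpha/\sqrt{2q},\,\beta/\sqrt{2n})$. This map sends $\mathbb S$ into the unit sphere.

We first show that most points of $\Lambda\mathbb S$ are nearly feasible. For $\omega=(\alpha,\beta)\in\mathbb S$, we have $G_1(\Lambda\omega)=1+\|Q(\omega)\|$, where
$$Q_i(\omega):=\frac{\beta^\top U_i\alpha}{\sigma\sqrt{nq}}.$$
Since $\|U_i\|_F^2\le q\sigma^2$, we have $\int\|Q\|^2d\mu\le q/n=\theta^2$. Moreover, $\|Q\|$ is $1$-Lipschitz in each of the unit vectors $\alpha/\sqrt q$ and $\beta/\sqrt n$. By concentration on the two spheres, the set $\mathcal B:=\{\omega\in\mathbb S\mid\|Q(\omega)\|>2\theta\}$ satisfies
$$\mu(\mathcal B)\le Ce^{-\theta^2q/C}\le e^{-t^{65}}. \tag{17}$$

Next, we lift these points. Write $P=\pi Z$, where $Z$ is the convex set of all feasible $z$ in Definition 3.1. We may assume that $s\ge1$. The compact set $\{G_1\le1/(1+2\theta)\}$ lies in the interior of $F_1$, and hence in a polytope whose vertices belong to $F_1$. Choose a preimage in $Z$ of each vertex, and let $Z_0\subset Z$ be the convex hull of these preimages. Piecewise linear interpolation on a triangulation of the polytope gives a Borel map $z:\mathbb S\to Z_0$ with
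$$\pi z(\omega)=\frac{1-\mathbf 1_{\mathcal B}(\omega)}{1+2\theta}\,\Lambda\omega. \tag{18}$$

Put $K_j:=L_jZ_0\subset C_j$. By John's theorem, there are affine coordinates on the affine hull of $K_j$ in which $K_j$ contains the unit ball and is contained in the ball of radius $t$, both centered at the origin. We use these coordinates, and choose $z^j\in Z_0$ with $L_jz^j=0$.

If $K_j$ is not a single point, let $h_j$ be its support function, and take an $\eta$-net of the unit sphere with at most $(3/\eta)^t$ elements. For each $\xi$ in this net, the function
$$a_{j,\xi}(\omega):=\frac{h_j(\xi)-\langle\xi,L_jz(\omega)\rangle}{2t}$$
has values in $[0,1]$. There are at most $e^t(3/\eta)^t\le e^{5t^2}$ such functions, and they do not depend on $v$ or $g$.

By Theorem 2.1(ii) and (17), $\mathbb E\|\mathcal E[\mathbf 1_{\mathcal B}\Lambda\omega]\|^2\le e(2t^2)^D\mu(\mathcal B)\le\theta^4$. Together with Theorem 2.1(iii) and a union bound, this shows that we can fix $v$ and $g$ for which
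$$\mathcal E[a_{j,\xi}]\ge-3\eta\ \text{ for all } j,\xi,\qquad\|\mathcal E[\mathbf 1_{\mathcal B}\Lambda\omega]\|\le\theta,\qquad\big|\|g\|/\sqrt q-1\big|\le\theta. \tag{19}$$

Let $\tilde z:=\mathcal E[z]$. Since $\mathcal E$ is linear and $\mathcal E[1]=1$, this point lies in the affine hull of $Z_0$. We claim that
$$L_j\tilde z\in(1+9t\eta)K_j,\qquad j=1,\dots,s. \tag{20}$$
This is clear if $K_j$ is a point. Otherwise, (19) gives $\langle\xi,L_j\tilde z\rangle\le h_j(\xi)+6t\eta$ on the net, and so $\|L_j\tilde z\|\le2t$. The function $h_j$ is $t$-Lipschitz and is at least one on the unit sphere. Hence, for every unit vector $\xi$,
$$\langle\xi,L_j\tilde z\rangle\le h_j(\xi)+9t\eta\le(1+9t\eta)h_j(\xi),$$
which proves (20).

Now set
$$z^*:=(1-\theta)\tilde z+\frac\theta s\sum_{j=1}^sz^j\in\mathcal A.$$
Using (20), $L_jz^j=0$ and $9t\eta\le\theta/s$, we obtain
$$L_jz^*\in\big((1-\theta)(1+9t\eta)+\theta-\theta/s\big)K_j\subset K_j\subset C_j$$
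for every $j$. Therefore, $x^*:=\pi z^*$ belongs to $P$.

It remains to evaluate the constraint at $x^*$. The points $\pi z^j$ lie in $F_1$, and hence in the unit ball. So Theorem 2.1(i), (18) and (19) give $\|x^*-\Lambda w\|\le C\theta(1+\|\Lambda w\|)$. By Lemma 2.1(a) and (19),
$$\|\Lambda w\|^2=\frac{\|g\|^2}{2q}+\frac{\|U(v)g\|^2}{2t^2q}=1+O(\theta),\qquad(\Lambda w)^\top A(v)\Lambda w=\frac{\|U(v)g\|^2}{\sigma tq}=1+O(\theta).$$
Since $\|A(v)\|_{\rm op}\le1$, both $\|x^*\|^2$ and $x^{*\top}A(v)x^*$ are at least $1-C_1\theta$. The scenario $rv$ then yields (16). □

*Remark 3.1* We add some comments on the theorem.

(a) For $r=1$, small relaxations lose a factor $2-O(1/t)$, whereas Proposition 3.1 gives an exact formulation with one matrix inequality of order $N+1$ and one second-order cone. So the restriction on the width cannot be dropped.

(b) The restriction on the size cannot be dropped either. Imposing the constraint for the scenarios in an $\varepsilon$-net of the sphere gives an SOCP with at most $(3/\varepsilon)^q$ cones that loses only a factor $1+\varepsilon$.

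(c) For diagonal data, an exact SOCP of polynomial size exists [9, Theorem 3.1]. Theorem 3.1 shows that this result has no approximate extension to general data with any constant factor below the nominal one.

**Stable relaxations and safe approximations.** In the relaxations of [9], the objective enters a fixed conic system affinely. Accordingly, a *stable relaxation* of (P$_c$) is a convex set $\mathcal R\subset\mathbb R^N\times\mathbb R$ such that
$$\operatorname{val}(c):=\sup\{\tau\mid(c,\tau)\in\mathcal R\}\le\inf(\mathrm P_c)\quad\text{for all } c.$$
Both values are nonpositive. We say that $\mathcal R$ has *ratio* $\gamma\ge1$ if $\operatorname{val}(c)\ge\gamma\inf(\mathrm P_c)$ for all $c$. Ratio one means stable exactness of the optimal value. By (1), when $A_0=I_N$, the nominal relaxation $\{(c,\tau)\mid\|c\|\le-\tau\}$ has ratio $\sqrt{1+r}$.

**Corollary 3.1 (Optimal ratio of stable relaxations)** *Let the data be given by* (15)*, with $t$ sufficiently large, and let $r\in(0,1]$. If a stable relaxation of* (P$_c$) *has ratio $\gamma$ and a formulation of size at most $e^t-2$ and width at most $t-1$, then*
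$$\gamma^2\ge(1+r)(1-C_1/t).$$

*Proof* Let $h$ be the support function of the symmetric convex body $F_r$. Then $\inf(\mathrm P_c)=-h(c)$, and the polar of $F_r$ is $F_r^\circ=\{h\le1\}$. The set
$$T:=\{c\mid\exists\,\tau\ge-1:\ (c,\tau)\in\mathcal R\}$$
needs one more constraint than $\mathcal R$, and it satisfies $\{\gamma h<1\}\subset T\subset F_r^\circ$.

Fix $\gamma'>\gamma$. The body $F_r^\circ/\gamma'$ lies in a polytope with vertices in $T$. Lift these vertices, and replace each convex set in the formulation of $T$ by the convex hull $K_j$ of the images of the lifts. This gives
$$T_1=\{\pi z\mid Ez=b,\ M_jz+b_j\in K_j\ \forall j\},\qquad F_r^\circ/\gamma'\subset T_1\subset F_r^\circ,$$
with polytopes $K_j$. Let $h_{K_j}$ be their support functions. By linear programming duality, $x\in T_1^\circ$ if and only if there are $u_0$, $u_j$ and $\tau_j$ with
$$E^\top u_0+\sum_jM_j^\top u_j=\pi^\top x,\qquad h_{K_j}(u_j)\le\tau_j\ \ \forall j,\qquad b^\top u_0+\sum_j(\tau_j-b_j^\top u_j)\le1 .$$
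This is a formulation of size at most $e^t$ and width at most $t$, and $F_r\subset T_1^\circ\subset\gamma'F_r$. Theorem 3.1 gives $\gamma'^2\ge(1+r)(1-C_1/t)$. Letting $\gamma'\downarrow\gamma$ completes the proof. □

A *safe approximation* of $F_r$ is a set $P\subset F_r$. Following [4], it has *tightness factor* $\vartheta\ge1$ if it contains every point that remains feasible when the radius $r$ is enlarged to $\vartheta r$.

**Corollary 3.2 (No dimension-free tightness factor)** *Let the data be given by* (15)*, with $t$ sufficiently large, and let $r:=3C_1/t$. If a safe approximation of $F_r$ has tightness factor $\vartheta$ and a formulation of size at most $e^t$ and width at most $t$, then $\vartheta>t/(3C_1)$.*

*Proof* Otherwise $\vartheta r\le1$, and the approximation $P$ satisfies $F_1\subset P\subset F_r$. Theorem 3.1 then gives $(1+3C_1/t)(1-C_1/t)\le1$, which is false for large $t$. □

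**Box uncertainty.** We finish by transferring the results to interval uncertainty.

**Corollary 3.3 (Optimality of the nominal relaxation under box uncertainty)** *For all sufficiently large $t$, there are symmetric matrices $A_1',\dots,A_{q'}'$ of order $N$, where $q':=t^3q$, such that $I_N+\sum_lv_lA_l'\succeq0$ on $\mathcal V:=[-1,1]^{q'}$, and such that Theorem 3.1 and Corollaries 3.1 and 3.2 hold for these data with $C_1$ replaced by $C_1+1$.*

*Proof* By [12], the Euclidean space $\mathbb R^q$ embeds into $\ell_1^{q'}$ with distortion $1+\theta$ whenever $q'\ge C\theta^{-2}\log(1/\theta)\,q$. Hence there is $M\in\mathbb R^{q\times q'}$ with
$$(1-\theta)\|y\|\le\|M^\top y\|_1\le\|y\|\quad\text{for all } y\in\mathbb R^q.$$
Equivalently, $M[-1,1]^{q'}$ lies between the balls of radii $1-\theta$ and $1$. Put $A_l':=\sum_iM_{il}A_i$, with $A_i$ as in (15). Then all scenario matrices are positive semidefinite, and the new worst-case function $G_r'$ satisfies $(1-\theta)G_r\le G_r'\le G_r$.

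In particular, the new feasible sets contain $F_1$, and the point in (16) satisfies $G_r'(x^*)\ge(1+r)(1-(C_1+1)/t)$. The proofs of the two corollaries apply without change. □

## 4 Conclusions

We have determined the worst-case accuracy of small SOCP relaxations of a robust homogeneous convex quadratic constraint under ellipsoidal or box uncertainty. On suitable instances, no relaxation of size at most $\exp(N^{1/71})$ is asymptotically better than discarding the uncertainty, although an SDP of polynomial size is exact. The conclusion persists when second-order cones are replaced by arbitrary convex sets of dimension at most $N^{1/71}$. Thus some structural assumption, such as separability, is needed even for approximate SOCP results that improve on the nominal factor by a constant.

Our instances come from a random construction, and we have not optimized the exponent $1/71$. It would be of interest to find explicit instances, and to decide whether improving the nominal factor by a constant requires SOCPs of size $\exp(\Omega(q))$, which would match the scenario construction in Remark 3.1(b).
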